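# Beyond root-N: precision bounds for the latent autoregression in the functional stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the functional stochastic volatility model of Kokoszka, Mohammadi, Wang and Wang, $N$ daily curves are recorded on a grid of step $\Delta$, and the coefficient $\varphi$ of a latent AR(1) process is estimated at the rate $N^{-1/2}$. We study how far this rate can be improved when $1/\Delta$ grows polynomially in $N$ and the innovations have four moments. The answer involves $J(t)$, the Fisher information of the innovation law convolved with $\mathcal N(0,t)$. For every law, the local minimax variance is at least of order $1/\{NJ(c\Delta)\}$. If $1/\Delta\le N^{\mu}$ with $\mu<1/2$, the order $1/\{NJ(C\Delta)\}$ is attained without knowledge of the law or of the intraday volatility. The constants $c$ and $C$ are explicit, and finer grids are allowed for the usual laws. If, in addition, the innovations have a density and $J$ satisfies a doubling condition, we find the exact optimal variance. On these grids, exponential innovations give the rate $\Delta^{1/4}N^{-1/2}$, and innovations with an atom give $(\Delta/N)^{1/2}$. No law permits a faster rate, and we find the sharp constant in this universal limit.

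*JEL classification:* C14, C22, C58.

*Keywords:* Adaptive estimation, Intraday price curves, Minimax lower bound, Smoothed Fisher information, Stochastic volatility.

## 1 Introduction

The persistence of volatility is often measured by fitting an autoregression to realized variances. Such an analysis has two sample sizes: the number of days and the number of prices per day. The second is commonly seen as a means of removing bias, while the first sets the rate of convergence. We show that the second also affects the rate when the volatility shocks have infinite Fisher information.

Much is known about directly observed data. Stone (1975) showed that the Fisher information bound for a center of symmetry can be reached without knowing the density, and Kreiss (1987) developed the analogous theory for ARMA models. Densities with jumps or power singularities permit faster rates, see Ibragimov and Has'minskii (1981) and, for autoregressions, Davis and McCormick (1989) and Nielsen and Shephard (2003). One-sided shocks are familiar in volatility modeling through Barndorff-Nielsen and Shephard (2001). Gupta et al. (2022, 2023) describe location estimation in finite samples by the Fisher information of a Gaussian-smoothed law, with a smoothing radius chosen by the statistician. Compton and Valiant (2025) study the limits of adaptation to irregular laws.

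Autoregressions observed with errors of fixed size are studied by Dedecker et al. (2014), and noisy linear systems with discrete input by Gassiat and Gautherat (1998). Hansen and Lunde (2014) use instruments to remove the bias caused by realized measures. We are not aware of optimal rates or efficiency bounds for the intermediate situation, in which the innovations are irregular and the measurement error tends to zero.

That situation arises in the model of Kokoszka et al. (2023),

$$R_i(t)=g_i\int_0^t\sigma(u)\,dW_i(u),\quad t\in[0,1],\qquad \log g_i=\varphi\log g_{i-1}+\varepsilon_i. \tag{1.1}$$

Here $R_i$ is the cumulative return curve of day $i\le N$, observed at $m=1/\Delta$ equispaced times. These authors impose only moment conditions on the $\varepsilon_i$, and estimate $\varphi$ by Yule–Walker methods applied to realized quadratic variations. In the same framework, Kokoszka et al. (2024) detect changes of size $(Nm)^{-1/2}$ in the shape of $\sigma$, using statistics from which the $g_i$ cancel. We ask whether the dynamics of the $g_i$ can also be learned faster than at the rate $N^{-1/2}$.

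Let $J(t)$ be the Fisher information of $\varepsilon_i+\mathcal N(0,t)$. Suppose that the innovations have a density, that $J$ satisfies a doubling condition, and that the grid is polynomial and not too fine. We prove that the optimal variance is then

$$\frac{1-\varphi^2}{N\,\sigma_\varepsilon^2\,J\big((1+\varphi^2)\Delta/2\big)}.$$

Bounds of the same form, with other constants, hold for every innovation law. Some consequences are listed below. The lower bounds hold on all polynomial grids. The last column gives the exponents $\mu$ for which our estimator attains them when $m\le N^\mu$.

| Innovation law | Optimal rate for $\varphi$ | Attained for |
|---|---|---|
| finite Fisher information | $N^{-1/2}$ | $\mu<4/7$ |
| singularity of order $a\in(0,2)$ | $\Delta^{(2-a)/4}N^{-1/2}$ | $\mu<\min\{1,8/(4+5a)\}$ |
| exponential ($a=1$) | $\Delta^{1/4}N^{-1/2}$ | $\mu<8/9$ |
| at least one atom | $\Delta^{1/2}N^{-1/2}$ | $\mu<1$ |

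Section 2 gathers facts about smoothed Fisher information. Section 3 contains the lower bounds and the estimator, and Section 4 applies them to specific laws. Section 5 lists what remains open. Proofs are in the Supplementary Material.

## 2 Preliminaries

Let $F$ be the law of $\varepsilon_i$, with variance $\sigma_\varepsilon^2$, and let $K_t$ be the $\mathcal N(0,t)$ density. Put

$$f_t=F*K_t,\qquad s_t=-f_t'/f_t,\qquad J(t)=\int s_t^2f_t .$$

For independent $\varepsilon\sim F$, $\zeta\sim\mathcal N(0,t)$ and $\zeta'\sim\mathcal N(0,t')$, the convolution identities for scores (Blachman, 1965) read

$$s_t(\varepsilon+\zeta)=\mathbb E[\zeta/t\mid\varepsilon+\zeta],\qquad s_{t+t'}(\varepsilon+\zeta+\zeta')=\mathbb E[s_t(\varepsilon+\zeta)\mid\varepsilon+\zeta+\zeta']. \tag{2.1}$$

Thus $s_t(\varepsilon+\zeta)$ is sub-Gaussian with variance proxy $1/t$, and $J$ is nonincreasing. Together with the Cramér–Rao inequality, this gives

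$$(\sigma_\varepsilon^2+t)^{-1}\le J(t)\le t^{-1}. \tag{2.2}$$

The function $J$ is convex (Cheng and Geng, 2015). As $t\downarrow0$, it increases to the Fisher information $I(F)\in(0,\infty]$, by lower semicontinuity (Huber, 1981, Chapter 4).

Since $s_t'=1/t-\operatorname{Var}(\zeta\mid\varepsilon+\zeta)/t^2\le1/t$, integration by parts yields

$$\int s_t^4f_t=3\int s_t^2s_t'f_t\le 3J(t)/t. \tag{2.3}$$

Hölder's inequality now gives $tJ(t)\le(3t)^{1/2}\int|f_t'|$. Approximating a density in $L^1$ by smooth compactly supported functions, we obtain (cf. Wu and Verdú, 2011)

$$tJ(t)\to0\quad\text{as }t\downarrow0,\quad\text{if }F\text{ has a density}. \tag{2.4}$$

We write $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and use the standard bound

$$d_H^2\big(f_t,f_t(\cdot-y)\big)\le y^2J(t)/4. \tag{2.5}$$

We also need the van Trees inequality (Gill and Levit, 1995). Suppose that the densities $p_\beta$ are continuously differentiable in $\beta$, have centered scores, and have Fisher information at most $\bar I$ on an interval of half-length $l$. Then every estimator has maximal mean squared error at least $(\bar I+\pi^2/l^2)^{-1}$ on that interval.

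The last tool compares the discretization error with Gaussian errors of slightly smaller and slightly larger variance.

**Lemma 2.1.** *Let $\xi=\frac12\log(\chi_m^2/m)$, $\tau\in(0,1)$ and $A>0$. There are probability laws $\nu_m^-$ and $\nu_m^+$ such that, in total variation,*

$$\big\|\mathcal L(\xi)-\mathcal N(0,(1-\tau)\Delta/2)*\nu_m^-\big\|+\big\|\mathcal L(\xi)*\nu_m^+-\mathcal N(0,(1+\tau)\Delta/2)\big\|=O(m^{-A}).$$

## 3 Lower bounds and estimation in the order 1 model

Put $x_i=\log g_i$ and $\kappa_0=\operatorname{Var}(x_i)=\sigma_\varepsilon^2/(1-\varphi^2)$. The data are the increments

$$D_{ik}=R_i(k\Delta)-R_i((k-1)\Delta)=e^{x_i}w_k^{1/2}Z_{ik},\qquad i\le N,\ k\le m. \tag{3.1}$$

Here $w_k=\int_{(k-1)\Delta}^{k\Delta}\sigma^2(u)\,du$ and the $Z_{ik}$ are independent standard normal. We set $\xi_i=\frac12\log(m^{-1}\sum_kZ_{ik}^2)$, so that $\operatorname{Var}(\xi_i)\sim\Delta/2$.

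Each result specifies which of the following conditions it uses. The first two describe the model of Kokoszka et al. (2023).

1. The function $\sigma$ is deterministic, bounded and nonzero almost everywhere. The $W_i$ are independent Brownian motions, independent of the $\varepsilon_i$.
2. The sequence $x_i$ is stationary and $|\varphi|<1$. The $\varepsilon_i$ are i.i.d. with law $F$, mean zero, positive variance and finite fourth moment.
3. For some $\gamma>0$ and all large $N$, $N^\gamma\le m\le N^{1/\gamma}$.
4. (Doubling.) With $c_\varphi=(1-|\varphi|)^2/4$, we have $J(c_\varphi\Delta)=O(J(2\Delta))$ as $N\to\infty$.
5. For all large $N$, $\;N\Delta\,J(2\Delta)/J(\Delta/2)\ge N^\gamma$ and $N\Delta^{7/4}J(2\Delta)^{5/4}\ge N^\gamma$.

**Remark 3.1.** By (2.2), condition 5 holds for every $F$ if $m\le N^{1/2-\gamma}$. It always implies $m\le N^{1-\gamma}$.

Condition 4 excludes few grids. By (2.2),

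$$\int_u^1\log\frac{J(c_\varphi\Delta)}{J(2\Delta)}\,\frac{d\Delta}{\Delta}\le\log(2/c_\varphi)\,\{\log(1/u)+C\}.$$

So, for every $F$, the steps $\Delta$ at which the ratio exceeds $M>1$ have logarithmic density at most $\log(2/c_\varphi)/\log M$.

**Remark 3.2.** For constant $\sigma$, half the log realized variance is a constant plus $x_i+\xi_i$. The Yule–Walker estimator, Procedure A of Kokoszka et al. (2023), therefore equals $\varphi\kappa_0/(\kappa_0+\operatorname{Var}\xi_1)+O_P(N^{-1/2})$. When $\varphi\ne0$, the centered limit in Theorem 3.3 of their preprint thus requires $N\Delta^2\to0$, although it is stated without this restriction. We do not use their limit theorems.

Continuing their list of Procedures A–C, we define a randomized estimator that uses neither $F$ nor $\sigma$.

**PROCEDURE D.** Fix $\tau\in(0,1/5]$. Put $n=\lfloor N/\log N\rfloor$, $r=\tau\Delta/2$ and $\Lambda=r^{-1/2}\log N$.

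*(a) Daily proxies.* Let $\log\hat w_k=n^{-1}\sum_{i\le n}\log D_{ik}^2-\mathbb E\log Z_{11}^2$. For $i>n$, let $L_i$ be $\frac12\log(m^{-1}\sum_kD_{ik}^2/\hat w_k)$ plus an independent draw from the law $\nu_m^+$ of Lemma 2.1, with $A=2/\gamma$.

*(b) Instrument.* Draw independent $\omega_i\sim\mathcal N(0,(1+\tau)\Delta/2)$. Set $Y_i=L_i+\tau^{1/2}\omega_i$ and $Y_i^*=L_i-\tau^{-1/2}\omega_i$.

*(c) Pilot.* Let $b$ be $\sum Y^*_{i-1}Y_i/\sum Y^*_{i-1}Y_{i-1}$, rounded to the nearest multiple of $N^{-1/2}$. The sums run over $n+2\le i\le N$.

*(d) Score.* Let $\hat f$ be the average of $K_r(\cdot-Y_i+bY_{i-1})$ over even $i\in[n+2,2n]$. Let $\hat s$ be $-\hat f'/\hat f$ clipped to $[-\Lambda,\Lambda]$, and put $\psi=K_r*\hat s$.

*(e) Estimating equation.* For $2n+2\le i\le N$, let $\chi_i=\mathbb I\{|Y^*_{i-1}|\le\log N\}$ and $A_i=\chi_i(Y^*_{i-1}-\bar Y^*)$, where $\bar Y^*$ is chosen so that $\sum A_i=0$. Let $\hat\varphi_\tau$ be the smallest zero of

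$$\Psi(\beta)=\sum_{i=2n+2}^NA_i\,\psi(Y_i-\beta Y_{i-1})$$

within distance $N^{-1/2}\log N$ of $b$. If there is none, set $\hat\varphi_\tau=b$.

The splitting in (b) is a known device, see Rasines and Young (2023). The rounding in (c) is due to Le Cam, cf. Kreiss (1987). The clipped kernel score in (d) follows Stone (1975) and Gupta et al. (2023).

To measure precision, fix $F$, $\sigma$ and $\varphi$, and let $\mathbb E_\beta$ refer to the model with coefficient $\beta$. For a possibly randomized estimator $\hat\varphi$ and a target variance $V_N\to0$, define

$$\underline{\mathcal R}(\hat\varphi,V_N)=\lim_{h\to\infty}\liminf_{N\to\infty}\sup_{|\beta-\varphi|\le h\sqrt{V_N}}\mathbb E_\beta\min\Big\{\frac{(\hat\varphi-\beta)^2}{V_N},\,4h^2\Big\}.$$

Define $\overline{\mathcal R}$ in the same way with $\limsup$. In the lower bounds, the estimator may depend on $F$ and $\sigma$.

The first theorem gives a limit that no innovation law can break.

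**Theorem 3.1.** *Under conditions 1–3, every estimator satisfies $\underline{\mathcal R}(\hat\varphi,V_N^*)\ge1$, where*

$$V_N^*=\frac{(1-\varphi^2)^3}{\sigma_\varepsilon^2(1+\varphi^2)}\,\frac{\Delta}{2N}.$$

*If $\varepsilon_i=\pm\sigma_\varepsilon$ with equal probabilities, an estimator that uses $F$ and $\sigma$ has $\overline{\mathcal R}(\hat\varphi,V_N^*)\le1$.*

The remaining results are specific to $F$. For $\lambda>0$, put

$$V_N(\lambda)=\{N\kappa_0J(\lambda\Delta/2)\}^{-1}.$$

**Theorem 3.2.** *Assume conditions 1–3, and let $\hat\varphi$ be any estimator.*

*(i) For every $\lambda\in(0,(1-|\varphi|)^2)$, we have $\underline{\mathcal R}(\hat\varphi,V_N(\lambda))\ge1$.*

*(ii) If $F$ has a density and condition 4 holds, then $\underline{\mathcal R}(\hat\varphi,V_N(1+\varphi^2))\ge1$.*

**Theorem 3.3.** *Assume conditions 1–3 and 5, and let $\lambda=(1+5\tau)(1+\varphi^2)$. Then*

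$$\overline{\mathcal R}(\hat\varphi_\tau,V_N(\lambda))\le(1+|\varphi|)^2.$$

*If $F$ has a density, the right-hand side can be replaced by 1.*

Under conditions 1–5, the bounds of Theorems 3.2(i) and 3.3 have the same order. For densities, the constants agree as well.

**Corollary 3.1.** *If conditions 1–5 hold and $F$ has a density, then*

$$\lim_{\tau\downarrow0}\overline{\mathcal R}\big(\hat\varphi_\tau,V_N(1+\varphi^2)\big)=1.$$

*Hence $V_N(1+\varphi^2)$ is the local asymptotic minimax variance, whether or not $F$ and $\sigma$ are known.*

The main difficulty in the lower bounds is that an oracle who sees the $g_i$ may have infinite information, so a comparison with the oracle gives no useful bound. We instead transfer as much of the measurement error as possible into the innovations, which proves Theorem 3.2(i). The error that is left links neighboring days. For part (ii), we show that the neighbors reveal almost nothing about it when $F$ has a density. In the upper bound, $\Delta$ may be far larger than the target accuracy. The instrument $Y^*$ prevents a bias of order $\Delta$.

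## 4 Application to specific innovation laws

We say that $F$ has a *singularity of order* $a\in(0,2)$ if it has a density $f$ with $d_H^2(f,f(\cdot-y))\asymp|y|^a$ as $y\to0$. Centered gamma and Weibull laws with shape $a$ are examples, and the uniform law has $a=1$. See Ibragimov and Has'minskii (1981, Chapters V and VI).

**Corollary 4.1.** *Assume conditions 1–3.*

*(a) If $I(F)<\infty$, Theorem 3.2(ii) applies and its bound is asymptotic to $(1-\varphi^2)/\{N\sigma_\varepsilon^2I(F)\}$. Corollary 3.1 applies if $m\le N^\mu$ with $\mu<4/7$. If $I(F)=\infty$, some estimator that uses neither $F$ nor $\sigma$ has error $o_P(N^{-1/2})$.*

*(b) If $F$ has a singularity of order $a$, Theorem 3.2(ii) applies and $V_N(1+\varphi^2)\asymp\Delta^{1-a/2}/N$. Corollary 3.1 applies if $m\le N^\mu$ with $\mu<\min\{1,8/(4+5a)\}$.*

*(c) If $F$ is a centered exponential law, then (b) holds with $a=1$ and*

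$$V_N(1+\varphi^2)\sim\frac{(1-\varphi^2)\sqrt{(1+\varphi^2)\Delta/2}}{c_*\,\sigma_\varepsilon\,N},\qquad c_*=\int\frac{K_1^2}{\Phi}\approx0.903,$$

*where $\Phi$ is the standard normal distribution function.*

*(d) If $F$ has an atom and $m\le N^\mu$ with $\mu<1$, then $\hat\varphi_\tau-\varphi=O_P(\sqrt{\Delta/N})$. This rate is optimal.*

Kokoszka et al. (2023) simulate with $\varphi=0.55$, $\sigma_\varepsilon^2=0.25$ and $\Delta=1/78$. At these values, the expression in (c) is about one fifth of $(1-\varphi^2)/N$, the asymptotic variance of their oracle Yule–Walker estimator.

**Remark 4.1.** The density assumption cannot be dropped from Theorem 3.2(ii). The two-point law satisfies condition 4, see Section B. By (2.2),

$$V_N^*\le\Big(\frac{1-\varphi^2}{1+\varphi^2}\Big)^2V_N(1+\varphi^2).$$

So the estimator in Theorem 3.1 beats $V_N(1+\varphi^2)$ whenever $\varphi\ne0$.

## 5 Summary and further work

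On polynomial grids, the rate $N^{-1/2}$ for the latent coefficient in model (1.1) is optimal exactly when the innovations have finite Fisher information. Other laws permit faster rates, up to $(\Delta/N)^{1/2}$ and no further. For densities, under conditions 1–5, the data are as informative as a directly observed autoregression whose innovations carry additional Gaussian noise of variance $(1+\varphi^2)\Delta/2$.

We have not determined the exact constant for general laws without a density. We also do not show that conditions 4 and 5 are necessary. Grids that grow more slowly than any power of $N$, latent AR($p$) processes and the finite sample behavior of Procedure D are not treated.

---

# Supplementary Material

## A Proofs of the results of Sections 2 and 3

For random variables, $\|\cdot\|$ and $\|\cdot\|_4$ denote the $L^2$ and $L^4$ norms. Constants $C$ do not depend on $N$, and are uniform when the autoregressive coefficient ranges over a compact subset of $(-1,1)$. We often use that $J(t)\ge1/C$ for $t\le2$.

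### A.1 Fundamental results

**Proof of Lemma 2.1.** Put $h=\sqrt{2\Delta}$. The density $q$ of $\xi/\sqrt{\Delta/2}$ is proportional to $\exp\{-(e^{hz}-1-hz)/h^2\}$. By convexity of $e^{hz}-1-hz$, the integral of this function over $|z|>\log m$ is smaller than any power of $m^{-1}$. On $|z|\le\log m$, the function equals

$$e^{-z^2/2}\exp\Big(-\sum_{j\ge3}h^{j-2}z^j/j!\Big),$$

and the sum is $O(h\log^3m)$.

A Taylor expansion of finite order therefore gives $\int|q-(1+P)K_1|=O(m^{-A})$. Here $P$ is a polynomial of bounded degree with coefficients $O(h)$. Expanding $P$ in Hermite polynomials, we write $PK_1=QK_1$, where $Q$ is a polynomial in $d/dz$ of bounded degree with coefficients $O(h)$.

For an integer $M\ge2A$, define

$$q^-=(1+Q)K_\tau,\qquad q^+=\sum_{j=0}^{M-1}(-Q)^jK_\tau .$$

Then

$$K_{1-\tau}*q^-=(1+Q)K_1,\qquad \{(1+Q)K_1\}*q^+=K_{1+\tau}-(-Q)^MK_{1+\tau},$$

and the last term has $L^1$ norm $O(m^{-A})$.

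Each of $q^\pm$ is $K_\tau$ multiplied by one plus a polynomial of bounded degree with coefficients $O(h)$. Both are therefore positive on $|z|\le\log m$ for large $m$. Their negative parts have mass $O(m^{-A})$, and their integrals are $1+O(m^{-A})$. The normalized positive parts, rescaled by $\sqrt{\Delta/2}$, are the required laws. ∎

**Lemma A.1.** *Let $\mathbb ER=0$, and suppose that the conditional density of $U$ given $(G,R)$ is $q_G$. If $G'$ is an independent copy of $G$, then*

$$\|\mathbb E[R\mid U]\|^2\le4\,\mathbb E[R^2d_H^2(q_G,q_{G'})].$$

**Proof.** Let $\bar q=\mathbb Eq_G$. The left-hand side is $\int(\mathbb E[Rq_G])^2/\bar q$. By the Cauchy–Schwarz inequality, at each point,

$$(\mathbb E[Rq_G])^2=(\mathbb E[R(q_G-q_{G'})])^2\le4\bar q\;\mathbb E[R^2(\sqrt{q_G}-\sqrt{q_{G'}})^2].$$

Divide by $\bar q$ and integrate. ∎

The rest of this subsection concerns the *Gaussian error model*

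$$Y_i=x_i+\eta_i,\qquad e_i:=Y_i-\varphi Y_{i-1}=\varepsilon_i+\eta_i-\varphi\eta_{i-1}. \tag{A.1}$$

The $\eta_i$ are i.i.d. $\mathcal N(0,v)$ with $v\le1$, and are independent of the $\varepsilon_i$.

**Lemma A.2.** *Let $\mathbb E\psi(e_1)=0$. Let each $a_i$ be a function of $\{\varepsilon_j,j<i\}$ and of variables independent of the sequences $\varepsilon$ and $\eta$. Then*

$$\Big\|\sum a_i\psi(e_i)\Big\|\le\big(1+|\varphi|\sqrt{vJ(v)}\big)\,\|\psi(e_1)\|\,\Big(\sum\mathbb Ea_i^2\Big)^{1/2}.$$

**Proof.** By approximation, we may take $\psi$ bounded. Let

$$T(y)=\mathbb E[\psi(e_1)\mid\eta_0=y]=\int\psi(z)f_v(z+\varphi y)\,dz.$$

The Cauchy–Schwarz inequality gives $T'(y)^2\le\varphi^2J(v)\,\mathbb E[\psi^2(e_1)\mid\eta_0=y]$. By the Gaussian Poincaré inequality,

$$\|T(\eta_0)\|^2\le\varphi^2vJ(v)\|\psi(e_1)\|^2.$$

The variables $a_i\{\psi(e_i)-T(\eta_{i-1})\}$ are martingale differences with second moments at most $\|a_i\|^2\|\psi(e_1)\|^2$. The variables $a_iT(\eta_{i-1})$ are orthogonal with second moments $\|a_i\|^2\|T(\eta_0)\|^2$. The triangle inequality completes the proof. ∎

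Write $x_i=\sum_{k\ge0}\varphi^k\varepsilon_{i-k}$ and $d_i=\partial x_i/\partial\varphi$. Then

$$d_i=\varphi d_{i-1}+x_{i-1},\qquad \mathbb Ed_i^2=\sigma_\varepsilon^2(1+\varphi^2)/(1-\varphi^2)^3.$$

**Proposition A.1.** *Let $\mathcal I_N$ be the Fisher information about $\varphi$ in $Y=(Y_1,\dots,Y_N)$ under (A.1), with $F$ known. Put $v_0=(1-|\varphi|)^2v$, $J_0=J(v_0)$ and $t=(1+\varphi^2)v$. Then*

$$\mathcal I_N\le N\,\mathbb Ed_1^2/v, \tag{A.2}$$

$$\mathcal I_N\le(N\kappa_0+C)J_0, \tag{A.3}$$

$$\mathcal I_N^{1/2}\le\{N\kappa_0J(t)\}^{1/2}+CJ_0^{1/2}\{1+N^{1/2}(vJ_0)^{1/8}\}. \tag{A.4}$$

**Proof.** The density of $Y$ is $\mathbb E\prod_iK_v(y_i-x_i)$. By dominated convergence, it is continuously differentiable in $\varphi$. Its score is

$$\mathcal S=\mathbb E\Big[v^{-1}\sum_{i=1}^Nd_i\eta_i\,\Big|\,Y\Big].$$

This variable is centered, and (A.2) follows.

*Transferring noise to the innovations.* Let $\iota=\operatorname{sign}\varphi$. Take independent i.i.d. sequences $\zeta_i\sim\mathcal N(0,v_0)$ and $\theta_i\sim\mathcal N(0,|\varphi|v)$, $i\in\mathbb Z$, independent of the $\varepsilon_i$. The Gaussian sequence $\zeta_i+\theta_i-\iota\theta_{i-1}$ has the same covariances as $\eta_i-\varphi\eta_{i-1}$. We may therefore construct the errors as

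$$\eta_i=\sum_{k\ge0}\varphi^k(\zeta_{i-k}+\theta_{i-k}-\iota\theta_{i-k-1}).$$

With $\varepsilon_i'=\varepsilon_i+\zeta_i$, we then have $e_i=\varepsilon_i'+\theta_i-\iota\theta_{i-1}$ and $Y_i=\sum_{k\ge0}\varphi^ke_{i-k}$.

For $1\le j\le N$, Gaussian regression gives

$$\mathbb E[\zeta_j/v_0\mid\varepsilon,\eta_1,\dots,\eta_N]=v^{-1}\sum_{i=j}^N\varphi^{i-j}\eta_i .$$

Put $a_1=d_1$ and $a_j=x_{j-1}$ for $j\ge2$, so that $d_i=\sum_{j=1}^i\varphi^{i-j}a_j$. It follows that $\mathcal S=\sum_j\mathbb E[a_j\zeta_j/v_0\mid Y]$.

The pair $(Y,a_j)$ depends on $(\varepsilon_j,\zeta_j)$ only through $\varepsilon_j'$. By (2.1),

$$\mathcal S=\mathbb E\Big[\sum_{j=1}^Na_jS_j\,\Big|\,Y\Big],\qquad S_j=s_{v_0}(\varepsilon_j'). \tag{A.5}$$

The $a_jS_j$ are martingale differences with second moments $J_0\mathbb Ea_j^2$. This proves (A.3).

*Conditioning on the neighbors.* Let $\mathcal H_j$ be generated by all the $e_i$ and by the $\theta_i$ with $i\notin\{j-1,j\}$. The vector $Y$ is $\mathcal H_j$-measurable. Put

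$$U_j=(U_j^-,U_j^+)=(\varepsilon_{j-1}'+\theta_{j-1},\ \varepsilon_{j+1}'-\iota\theta_j).$$

Then $\mathcal H_j$ is generated by $(e_j,U_j)$ together with variables independent of $(\varepsilon'_{j-1},\varepsilon'_j,\varepsilon'_{j+1},\theta_{j-1},\theta_j)$. Hence

$$\mathbb E[S_j\mid\mathcal H_j]=s_t(e_j)+\rho_j,\qquad \rho_j=\mathbb E[R_j\mid e_j,U_j],\qquad R_j=S_j-s_t(e_j).$$

By (2.1), $\mathbb E[R_j\mid e_j]=0$. By (2.3), $\|R_j\|_4^2\le C(J_0/v)^{1/2}$.

Apply Lemma A.1 conditionally on $e_j$, with $G=(\theta_{j-1},\theta_j)$. The conditionally independent copy $G'$ has the same marginal law as $G$. By (2.5), $d_H^2(q_G,q_{G'})\le J_0|G-G'|^2/4$. Therefore

$$\|\rho_j\|^2\le J_0\|R_j\|_4^2\,\|G-G'\|_4^2\le CJ_0(vJ_0)^{1/2}. \tag{A.6}$$

Since $R_j$ is independent of $\varepsilon_{j-1}'$, we also have

$$\mathbb E[(U_j^-)^4\rho_j^2]\le\mathbb E[(U_j^-)^4R_j^2]\le CJ_0+Cv^2\|R_j\|_4^2\le CJ_0 .$$

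By (A.6) and the Cauchy–Schwarz inequality,

$$\|U_j^-\rho_j\|^2\le CJ_0(vJ_0)^{1/4}. \tag{A.7}$$

*Collecting terms.* For $j\ge2$, substitute $x_{j-1}=Y_{j-1}-\eta_{j-1}$ in (A.5), and condition $Y_{j-1}S_j$ on $\mathcal H_j$. Note that $Y_{j-1}=B_j+U_j^-$, where $B_j=\varphi Y_{j-2}-\iota\theta_{j-2}$. Thus $\mathcal S$ is the conditional expectation, given $Y$, of

$$d_1S_1+\sum x_{j-1}s_t(e_j)-\sum\eta_{j-1}S_j+\sum\eta_{j-1}s_t(e_j)+\sum B_j\rho_j+\sum U_j^-\rho_j,$$

with sums over $2\le j\le N$. As $\mathbb E\mathcal S=0$, the norm $\|\mathcal S\|$ is at most the sum of the standard deviations of these six terms. We bound them in order.

- The first has variance at most $CJ_0$.
- By Lemma A.2, the second has norm at most $\{1+(vJ_0)^{1/2}\}\{N\kappa_0J(t)\}^{1/2}$.
- The third is a martingale with variance at most $NvJ_0$.
- The fourth has 1-dependent summands. By (2.3), its variance is at most $CN(vJ_0)^{1/2}$.
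- In the fifth, $B_j$ involves only indices up to $j-2$, while $\rho_j$ is centered and involves only indices $j-1,j,j+1$. The sum splits into three martingales and has variance at most $CN\|\rho_2\|^2$.
- The sixth has 2-dependent summands and variance at most $5N\|U_2^-\rho_2\|^2$.

Since $1/C\le J(t)\le J_0\le C/v$, relations (A.6) and (A.7) now give (A.4). ∎

### A.2 Proofs of Theorems 3.1 and 3.2

**Lower bounds.** We may assume that $\sigma$ is known. The direction of the vector $(D_{ik}w_k^{-1/2})_{k\le m}$ is uniform on the sphere and independent of all the $x_j$ and $\xi_j$. So every estimator is a randomized function of

$$\tfrac12\log\Big(m^{-1}\sum_kD_{ik}^2/w_k\Big)=x_i+\xi_i,\qquad i\le N. \tag{A.8}$$

Fix a small $\tau>0$ and apply Lemma 2.1 with $A=2/\gamma$. Up to a total variation error $O(1/N)$, uniform in the coefficient, (A.8) can be simulated from model (A.1) with $v=(1-\tau)\Delta/2$. The loss is bounded, so it suffices to treat that model.

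Suppose that, for each $h$, we have $\mathcal I_N(\beta)\le(M+o(1))/V_N$ uniformly on $|\beta-\varphi|\le h\sqrt{V_N}$. Project the estimator onto this interval. The squared error of the projection, divided by $V_N$, is at most the truncated loss of the original estimator. By the van Trees inequality, the limiting risk is at least $(M+\pi^2/h^2)^{-1}$. Hence $\underline{\mathcal R}\ge1/M$.

For Theorem 3.1, (A.2) gives $M=1/(1-\tau)$, and we let $\tau\downarrow0$.

For Theorem 3.2(i), choose $\tau$ with $(1-\tau)(1-|\varphi|)^2>\lambda$. Then (A.3) and the monotonicity of $J$ give $M=1$.

For Theorem 3.2(ii), convexity of $J$ and condition 4 imply

$$J((1-u)t)\le(1-2u)J(t)+2uJ(t/2)\le(1+C_0u)J(t) \tag{A.9}$$

for $t\in[\Delta/2,2\Delta]$ and $u\in[0,1/2]$, with $C_0$ independent of $u$ and $N$. In (A.4), condition 4 gives $J_0=O(J(t))$, and (2.4) gives $vJ_0\to0$. So

$$\mathcal I_N(\beta)\le(1+o(1))\,N\kappa_0\,J\big((1-2\tau)(1+\varphi^2)\Delta/2\big).$$

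By (A.9), we may take $M=1+2C_0\tau$. Let $\tau\downarrow0$. ∎

**Attainment in Theorem 3.1.** Let the true coefficient be any sequence $\varphi_N\to\varphi$. Let $Y_i$ be (A.8) minus $\mathbb E\xi_1$, and put $b=\sum Y_iY_{i-1}/\sum Y_{i-1}^2$. Then $b-\varphi_N=O_P(N^{-1/2}+\Delta)$.

The $x_i$ are bounded, and $\max_i|\xi_i|=o_P(1)$ by chi-square tail bounds. With probability tending to one, the sign of $Y_i-bY_{i-1}$ therefore reveals $\varepsilon_i$ for all $2\le i\le N$. On this event we can compute $\tilde x_i(\beta)=\sum_{j=2}^i\beta^{i-j}\varepsilon_j$. Let $\hat\varphi$ be the smallest zero of

$$\Psi_0(\beta)=\sum_{i>N/\log N}\tilde x_i'(\beta)\{Y_i-\tilde x_i(\beta)\}$$

within distance $1/\log N$ of $b$, and let $\hat\varphi=b$ if there is none.

For these $i$, the differences $\tilde x_i(\varphi_N)-x_i$ and $\tilde x_i'(\varphi_N)-d_i$ are smaller than any power of $N^{-1}$. The first two derivatives of $\tilde x_i$ are uniformly bounded near $\varphi$. Hence $\Psi_0'=-N\mathbb Ed_1^2\,(1+o_P(1))$ uniformly on the search interval, and

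$$\hat\varphi-\varphi_N=\frac{\sum d_i(\xi_i-\mathbb E\xi_i)}{N\,\mathbb Ed_1^2}+o_P\big(\sqrt{\Delta/N}\big).$$

The leading term has second moment $(1+o(1))V_N^*$. The loss is bounded and uniformly continuous, so $\overline{\mathcal R}\le1$. ∎

### A.3 Proofs of Theorem 3.3 and Corollary 3.1

It is enough to bound the risk along an arbitrary convergent sequence of true coefficients. We denote its terms by $\varphi$ until the last step. The symbol $\ell$ stands for a power of $\log N$ that may change from line to line. Conditions 3 and 5 imply $\gamma\le1/2$ and $N\Delta\ge N^\gamma$.

**Step 1: reduction to Gaussian errors.** We have $\hat w_k=w_ke^{2\bar x}/\pi_k$, where $\bar x=n^{-1}\sum_{i\le n}x_i$. Each $\log\pi_k$ is an average of $n$ i.i.d. centered variables with all moments finite. By Rosenthal's inequality and a union bound,

$$\max_k|\log\pi_k|\le\delta_N:=N^{-1/2+\gamma/4}$$

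with probability tending to one. Condition on such $\pi_k$ and on all the $x_i$. For $i>n$,

$$\tfrac12\log\Big(m^{-1}\sum_kD_{ik}^2/\hat w_k\Big)=x_i-\bar x+\xi_i+u_i,\qquad u_i=\tfrac12\log\frac{\sum_k\pi_kZ_{ik}^2}{\sum_kZ_{ik}^2}.$$

The $u_i$ are i.i.d., independent of the $\xi_i$, and satisfy $|u_i|\le\delta_N$. The variance formula for the Dirichlet distribution gives $\operatorname{Var}u_i\le C\delta_N^2\Delta$.

By Lemma 2.1, the sum of $\xi_i$ and the draw from $\nu_m^+$ can be replaced by an $\mathcal N(0,v')$ variable, $v'=(1+\tau)\Delta/2$. The total cost is $O(1/N)$ in total variation.

Let $\bar u$ and $\bar u'$ be independent copies of $u_i-\mathbb Eu_i$. Since $\delta_N^2=o(\Delta)$, the chi-square divergence of $\mathcal N(0,v')*\mathcal L(\bar u)$ from $\mathcal N(0,v')$ is

$$\mathbb Ee^{\bar u\bar u'/v'}-1\le(\operatorname{Var}u_i/v')^2\le C\delta_N^4=o(1/N).$$

So all the $u_i$ can be replaced by their common conditional mean, at a total cost $o(1)$.

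After part (b) of the procedure, we may therefore assume that

$$Y_i=c+x_i+\eta_i,\qquad Y_i^*=c+x_i+\eta_i^*,\qquad i>n.$$

The shift $c$ is determined by the variables of the first $n$ days. Changing it on an event of vanishing probability, we have $|c|\le N^{-1/4}$. The sequences $\eta$ and $\eta^*$ are i.i.d. centered Gaussian, independent of each other and of $(c,\varepsilon)$. Their variances are $v=(1+\tau)^2\Delta/2$ and $O(\Delta)$, respectively.

Put $e_i=\varepsilon_i+\eta_i-\varphi\eta_{i-1}$ and $X_i=c+x_{i-1}$. Set

$$t_0=(1+\varphi^2)v,\qquad t=t_0+r,\qquad f=f_t,\qquad s=s_t,\qquad J=J(t).$$

Then $\Delta/2\le t_0\le t\le2\Delta$. Subtracting $(1-\varphi)c$ from all residuals in parts (d) and (e) leaves $\Psi$ unchanged, and we do so.

**Step 2: the pilot.** Lemma A.2 and the bound on $c$ give $\sum Y^*_{i-1}(Y_i-\varphi Y_{i-1})=O_P(\sqrt N)$. Also $\sum Y^*_{i-1}Y_{i-1}=N\kappa_0(1+o_P(1))$. Hence $b-\varphi=O_P(N^{-1/2})$.

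We shall prove that

$$\hat\varphi_\tau-\varphi=\frac1{N\kappa_0J}\sum_{i=2n+2}^Nx_{i-1}\psi_*(e_i)+o_P\big((NJ)^{-1/2}\big),\qquad\psi_*=K_r*s. \tag{A.10}$$

The leading term does not involve $b$, and only $2M+1$ values of $b$ can lie within $MN^{-1/2}$ of $\varphi$. It thus suffices to prove (A.10) for deterministic $b=\varphi+O(N^{-1/2})$.

**Step 3: the estimated score.** We claim that

$$\mathbb E\int(\hat s-s)^2f=o(J). \tag{A.11}$$

The residuals used in $\hat f$ are $\hat e_i=\varepsilon_i+\eta_i-b\eta_{i-1}+(\varphi-b)X_i$. Given $c$, $\{\varepsilon_j,j<i\}$ and $\{\eta_j,j\le i-2\}$, the residual $\hat e_i$ has density

$$p_i=f_{(1+b^2)v}\big(\cdot-(\varphi-b)X_i\big).$$

Let $p=f_{t_0}$, and let $\bar p$ be the average of the $p_i$. Two centered normal laws with variance ratio $1+O(N^{-1/2})$ have squared Hellinger distance $O(1/N)$. By (2.5) and the convexity of $d_H^2$,

$$\mathbb E\,d_H^2(\bar p,p)\le CJ(t_0)/N. \tag{A.12}$$

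For a function $w$, write $\langle w\rangle=\min\{f,w^2/f\}$. Then $\langle w\rangle\le|w|$ and $\langle w_1+w_2\rangle\le2\langle w_1\rangle+2\langle w_2\rangle$. On the set $\{|s|\le\Lambda\}$,

$$(\hat s-s)^2f\le C\Lambda^2\big\{\langle\hat f-f\rangle+\langle(\hat f'-f')/\Lambda\rangle\big\}. \tag{A.13}$$

Indeed, $|\hat s-s|\le2\Lambda$ on this set, which settles the points where $\hat f<f/2$. At the other points, we also use that clipping reduces the distance to $s$, and that

$$-\hat f'/\hat f-s=-\{\hat f'-f'+s(\hat f-f)\}/\hat f.$$

The set $\{|s|>\Lambda\}$ contributes $o(1)$ to (A.11), because $s$ is sub-Gaussian with variance proxy at most $1/r$.

Both terms in (A.13) are errors of kernel estimators, with kernels $K_r$ and $K_r'/\Lambda$. Restrict the second kernel to $|y|\le\sqrt r\log N$. This changes the error by $O(e^{-(\log N)^2/2})$ in $L^1$, which is negligible. It remains to treat a kernel $k$ with $|k|\le K_r$. Its error is $M+B$, where $M$ is the average of $k(\cdot-\hat e_i)-k*p_i$ and $B=k*(\bar p-p)$.

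With $q=(\sqrt{\bar p}-\sqrt p)^2$, we have $|\bar p-p|\le q+2\sqrt{pq}$. Hence $|B|\le K_r*q+2\{f\,(K_r*q)\}^{1/2}$, and

$$\int\langle B\rangle\le10\,d_H^2(\bar p,p).$$

Since only even $i$ are used, $M(y)$ is an average of martingale differences. So $\mathbb EM^2\le C\bar f/(n\sqrt r)$, where $\bar f=K_r*\mathbb E\bar p$. Considering separately the sets where $\bar f\le4f$ and $\bar f>4f$, we get

$$\mathbb E\langle M\rangle\le\min\{f,C/(n\sqrt r)\}+\big(\sqrt{\bar f}-\sqrt f\big)^2.$$

The last term integrates to at most $\mathbb Ed_H^2(\bar p,p)$. The fourth moment bound gives

$$\int\min(f,z)\le\inf_{R>0}(2Rz+CR^{-4})\le Cz^{4/5}.$$

Combining these bounds with (A.12), the left-hand side of (A.11) is at most

$$\ell\,\big\{(N\Delta^{7/4})^{-4/5}+J(t_0)/(N\Delta)\big\}+o(1).$$

By condition 5, this is $o(J)$.

**Step 4: expansion of $\Psi$.** Condition on the variables of the first $2n$ days, so that $\psi$ is fixed. By (A.11), we may assume that $\int(\hat s-s)^2f=o(J)$.

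Differentiating the kernel and applying the Cauchy–Schwarz inequality, we find $(\psi^{(k)})^2\le k!\,r^{-k}K_r*\hat s^2$. Since $e_i$ has density $f_{t_0}$,

$$\|\psi^{(k)}(e_i)\|^2\le C\Delta^{-k}J,\qquad\sup|\psi^{(k)}|\le\ell\Delta^{-(k+1)/2}. \tag{A.14}$$

Put $\Gamma_k=\mathbb E\psi^{(k)}(e_i)$. Integration by parts gives

$$\Gamma_1=\int\hat s\,s\,f=J(1+o(1)),\qquad|\Gamma_k|=\Big|\int\psi^{(k-1)}s_{t_0}f_{t_0}\Big|\le C\Delta^{-(k-1)/2}\{JJ(t_0)\}^{1/2},\quad k\ge2. \tag{A.15}$$

We have $\Psi(\varphi+u)=\sum A_i\psi(e_i-uY_{i-1})$. Its Taylor coefficients at $u=0$ are $(-1)^kT_k/k!$, where

$$T_k=\sum A_iY_{i-1}^k\psi^{(k)}(e_i).$$

All moments of $\chi_i|X_i|$ are bounded by powers of $\log N$. Moreover, $\|\chi_iY^*_{i-1}-x_{i-1}\|\to0$ uniformly in $i$, unconditionally. Hence $\bar Y^*=o_P(1)$ and $\sum A_iX_i=N\kappa_0(1+o_P(1))$.

Fix $k\ge1$ and $j\in\{0,1\}$, and consider $\chi_i(Y^*_{i-1})^jY_{i-1}^k\psi^{(k)}(e_i)$. By (A.14), its second moment is at most $\ell\Delta^{-k}J$. Subtract its mean over $(\varepsilon_i,\eta_i,\eta_{i-1})$. The results are martingale differences along even $i$, and also along odd $i$. Therefore

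$$T_k=\sum A_iM_k(X_i)+O_P\big(\ell\Delta^{-k/2}\sqrt{NJ}\big),\qquad M_k(x)=\mathbb E\big[(x+\eta_{i-1})^k\psi^{(k)}(e_i)\big].$$

The function $M_1(x)$ is $\Gamma_1x$ plus a constant, and $\sum A_i=0$. Thus

$$T_1=N\kappa_0J(1+o_P(1)).$$

For $k\ge2$, expand the power in $M_k$. Use (A.15) for the term free of $\eta_{i-1}$, and (A.14) with the Cauchy–Schwarz inequality for the others. This gives

$$|M_k(x)|\le C(1+|x|)^k\Delta^{-(k-1)/2}\{JJ(t_0)\}^{1/2}.$$

For $|u|\le2N^{-1/2}\log N$ and $k\ge2$, condition 5 now yields

$$\frac{|u|^{k-1}|T_k|}{NJ}=O_P\Big(\ell\,(N\Delta)^{-(k-1)/2}\{J(t_0)/J\}^{1/2}\Big)=o_P(1).$$

By the uniform bound in (A.14), the Taylor remainder of order $k_0$ is

$$|u|\,O_P\big(\ell N\Delta^{-1}(N\Delta)^{-(k_0-1)/2}\big).$$

For a fixed $k_0>1+2/\gamma$, this is $|u|\,o_P(N)$. We conclude that, uniformly in $|u|\le2N^{-1/2}\log N$,

$$\Psi(\varphi+u)=T_0-u\,N\kappa_0J\,(1+o_P(1)). \tag{A.16}$$

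**Step 5: the leading term.** Let $\bar\psi=\psi-\Gamma_0$. Since $\sum A_i=0$,

$$T_0=\sum x_{i-1}\psi_*(e_i)+\sum x_{i-1}(\bar\psi-\psi_*)(e_i)+\sum(\chi_iY^*_{i-1}-x_{i-1})\bar\psi(e_i)-\bar Y^*\sum\chi_i\bar\psi(e_i).$$

We have $\mathbb E\psi_*(e_i)=\int sf=0$. Jensen's inequality gives

$$\|\psi_*(e_i)\|^2\le J,\qquad\|(\bar\psi-\psi_*)(e_i)\|^2\le\int(\hat s-s)^2f=o(J).$$

By Lemma A.2, applied conditionally, the first sum is $O_P(\sqrt{NJ})$ and the other three terms are $o_P(\sqrt{NJ})$.

In particular, $T_0/(NJ)=O_P(N^{-1/2})$. By (A.16), with probability tending to one $\Psi$ changes sign on the search interval, and each of its zeros there satisfies (A.10).

By Lemma A.2, the leading term in (A.10) has second moment at most

$$\big(1+|\varphi|\sqrt{vJ(v)}\big)^2\big/\{N\kappa_0J(t)\}.$$

We always have $vJ(v)\le1$, and $vJ(v)\to0$ if $F$ has a density. Also $t\le(1+4\tau)(1+\varphi^2)\Delta/2$. So $J(t)\ge J(\lambda\Delta/2)$ for large $N$, with $\lambda$ evaluated at the limiting coefficient. The loss is bounded and uniformly continuous, and Theorem 3.3 follows. ∎

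**Proof of Corollary 3.1.** With $\lambda$ as in Theorem 3.3, (A.9) gives

$$1\le V_N(\lambda)/V_N(1+\varphi^2)\le1+5C_0\tau.$$

Hence $\overline{\mathcal R}(\hat\varphi_\tau,V_N(1+\varphi^2))\le1+5C_0\tau$. Theorem 3.2(ii) supplies the matching lower bound. ∎

## B Proof of the result of Section 4

In each part, condition 5 is verified with a sufficiently small $\gamma$.

**(a)** If $I(F)<\infty$, then $F$ has a density and $J(t)\to I(F)$. Condition 4 holds, and so does condition 5 when $\mu<4/7$.

Suppose that $I(F)=\infty$. The proof of Theorem 3.3 uses only the representation (3.1) with positive $w_k$. We may thus apply Procedure D to the first $m'=\min\{m,\lfloor N^{1/3}\rfloor\}$ increments of each day, with $1/m'$ in place of $\Delta$. Condition 5 holds by Remark 3.1. The error is $O_P(\{NJ(2/m')\}^{-1/2})=o_P(N^{-1/2})$.

**(b)** Let $f$ be the density of $F$, and let $\zeta,\zeta'$ be independent $\mathcal N(0,t)$ variables. By (2.1) and Lemma A.1, with $G=\zeta$ and $R=\zeta/t$,

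$$J(t)\le Ct^{-2}\,\mathbb E\big[\zeta^2|\zeta-\zeta'|^a\big]\le Ct^{a/2-1}.$$

Convexity gives $d_H^2(f,f_t)\le Ct^{a/2}$. By (2.5) and the triangle inequality, for fixed $M$ and small $t$,

$$C^{-1}M^{a/2}t^{a/4}\le d_H\big(f,f(\cdot-M\sqrt t)\big)\le Ct^{a/4}+\tfrac12M\{tJ(t)\}^{1/2},$$

with $C$ independent of $M$. Taking $M$ large shows that $J(t)\asymp t^{a/2-1}$.

Condition 4 follows. The two expressions in condition 5 are of the orders $N\Delta$ and $N\Delta^{(4+5a)/8}$, which gives the stated range of $\mu$.

**(c)** Here $d_H^2(f,f(\cdot-y))=2(1-e^{-|y|/(2\sigma_\varepsilon)})$, so $a=1$. With $z=(y-t/\sigma_\varepsilon)/\sqrt t$,

$$f_t(y-\sigma_\varepsilon)=\sigma_\varepsilon^{-1}e^{-y/\sigma_\varepsilon+t/(2\sigma_\varepsilon^2)}\Phi(z),\qquad s_t(y-\sigma_\varepsilon)=\frac1{\sigma_\varepsilon}-\frac{K_1(z)}{\sqrt t\,\Phi(z)}.$$

The score is centered, so

$$J(t)=\frac{e^{-t/(2\sigma_\varepsilon^2)}}{\sigma_\varepsilon\sqrt t}\int e^{-z\sqrt t/\sigma_\varepsilon}\,\frac{K_1^2(z)}{\Phi(z)}\,dz-\frac1{\sigma_\varepsilon^2}.$$

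By dominated convergence, $J(t)\sim c_*/(\sigma_\varepsilon\sqrt t)$.

**(d)** If $F$ has an atom of mass $p$, then

$$J(t)\ge\Big(\int|f_t'|\Big)^2\ge4\sup f_t^2\ge\frac{2p^2}{\pi t}.$$

With (2.2), this gives $J(t)\asymp1/t$. Condition 4 holds, and the expressions in condition 5 are of the orders $N\Delta$ and $N\Delta^{1/2}$. Theorem 3.3 gives the rate, and Theorem 3.1 shows that it is optimal. ∎
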